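\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,fullpage}
\DeclareMathOperator{\HSIC}{HSIC}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Int}{int}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{Wasserstein barycenter of two input distributions on a convex domain, with application to single-loop sensitivity analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the input distribution of a simulator is uncertain, sensitivity indices can be computed for all candidate distributions by reweighting a single sample. The Wasserstein barycenter of the candidates has been proposed for drawing this sample. This requires the barycenter to cover the input domain, which is automatic for independent inputs on intervals. We ask on which convex domains it remains true for two candidate distributions of dependent inputs. First, for any convex body, we determine exactly the points that the barycenter always covers. We then prove a dichotomy. If the domain is a polytope without obtuse dihedral angle, the barycenter is equivalent to both candidates, and the importance weights are bounded for smooth positive densities. On every other convex body, it can miss almost all the mass of a candidate. The bound on the weights comes from a regularity theorem in all dimensions: the optimal transport map between any two smooth positive densities on a polytope is Lipschitz up to the boundary if and only if no dihedral angle is obtuse. Finally, we give the consequences for weighted HSIC estimators.
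\end{abstract}

\section{Introduction}

Global sensitivity analysis measures how the output of a simulator depends on each of its random inputs. Its conclusions depend on the input distribution, on which experts often disagree. Since simulations are costly, one would like to examine all the opinions with the same runs.

\smallskip
\textbf{Generalities on the single-loop approach.} Meynaoui, Marrel and Laurent \cite{MML} do this in their second-level global sensitivity analysis (GSA2). They draw one sample and reweight it to estimate the Hilbert--Schmidt independence criterion (HSIC) \cite{Gretton} under each candidate distribution. They consider three sampling distributions: the mixture of the candidates, their symmetrized Kullback--Leibler barycenter and their Wasserstein barycenter \cite{AC}. Reweighting requires the sampling distribution to have the same support as the candidates. In \cite{MML} the inputs are independent and each barycenter is taken on an interval, so this requirement is met.

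\smallskip
\textbf{Problems raised by dependent inputs.} Inputs may be proportions, ordered thresholds or parameters known up to a confidence ellipsoid. They are then dependent and range over a convex body $K$. Suppose that two experts agree on $K$ and provide two positive densities on it. The Wasserstein barycenter averages positions rather than densities, and two questions arise:
\begin{itemize}
\item for which domains $K$ does the barycenter always cover $K$?
\item when it does, are the importance weights bounded?
\end{itemize}

\textbf{Earlier work on the support.} The barycenter of two measures is McCann's displacement interpolation \cite{McCann}. Santambrogio and Wang \cite{SW} showed that its support need not be convex, even for uniform measures on two different convex sets. In general the support is an unknown of a free boundary problem, which is one motivation for entropic penalization \cite{CEK}. To our knowledge, the domains that the barycenter preserves have not been determined.

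\smallskip
\textbf{Earlier work on boundary regularity.} Once $K$ is covered, bounding the weights amounts to a Lipschitz bound on the optimal transport map up to the boundary. Such bounds hold on smooth convex domains \cite{C96,Urbas,CLW}, but we shall see that these domains are not preserved. On general convex domains the map is H\"older continuous \cite{C92b}. Every exponent below $1$ was reached by Savin and Yu in the plane \cite{SY}, and by Collins and Tong in all dimensions, for H\"older densities \cite{CT}. The exponent $1$ can fail at corners. Jhaveri \cite{Jhaveri} obtained it on the square, where reflections are available. Collins and Tong \cite{CT} characterized it pointwise on planar polygons, in terms of the tangent cones at a point and at its image. This analysis of cones is continued in higher dimension in \cite{CFT}.

\smallskip
We show that both questions lead to the same domains, the polytopes without obtuse dihedral angle. These are also exactly the polytopes on which the transport map between smooth positive densities is always Lipschitz. The Lipschitz estimate is global and holds in every dimension. It needs no classification of cones, and the polytope need not tile space by reflections.

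\smallskip
Section \ref{s2} recalls the tools and determines the region that the barycenter always covers. Section \ref{s3} contains the estimates on the weights and the classification of domains. Section \ref{s4} applies them to examples and to HSIC estimation. The proofs are in the appendices.

\section{Sampling from a Wasserstein barycenter}\label{s2}

A convex body is a compact convex subset of $\R^d$ with nonempty interior. We write $\D(K)$ for the probability measures on a convex body $K$ whose density lies between two positive constants. We write $\D^\infty(K)$ for those whose density is also $C^\infty$ up to the boundary. The Lebesgue measure of a set $E$ is $|E|$. A weight $t\in(0,1)$ is fixed throughout.

\subsection{Review on optimal transport maps}

Let $K_0,K_1$ be convex bodies and let $\mu_i\in\D(K_i)$ have density $f_i$, for $i=0,1$. We use the following published results.
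\begin{itemize}
\item[(R1)] There is a unique gradient of a convex function, $T=\nabla u$, which pushes $\mu_0$ to $\mu_1$. It induces the unique optimal coupling for the quadratic cost \cite{Brenier}. Weak limits of optimal couplings on a compact set are optimal \cite[Theorem 5.20]{Villani}.
\item[(R2)] $T$ extends to a H\"older homeomorphism from $K_0$ onto $K_1$, whose inverse is the optimal map from $\mu_1$ to $\mu_0$. If the densities are smooth, $T$ is a smooth diffeomorphism between the interiors \cite{C92a,C92b}.
\item[(R3)] A strictly convex Alexandrov solution of $\det D^2u=F$, with $F$ positive and H\"older continuous, is locally $C^{2,\alpha}$ for some $\alpha>0$ \cite{C90}.
\end{itemize}
By invariance of domain, $T(\partial K_0)=\partial K_1$. The barycenter of $\mu_0$ and $\mu_1$ is the minimizer of $\mu\mapsto(1-t)W_2^2(\mu,\mu_0)+tW_2^2(\mu,\mu_1)$. By \cite{McCann,AC}, it is
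\[
\mu_t=(T_t)_\#\mu_0,\qquad T_t(x)=(1-t)x+tT(x).
\]
Hence $\supp\mu_t=T_t(K_0)$. Since $T$ is monotone, $T_t$ is injective with a Lipschitz inverse. So $\mu_t$ has a density, denoted $f_t$.

\subsection{The region that is always covered}

For $z\in\R^d$, let
\[
\Sigma(z)=\{(x,y)\in K_0\times K_1:\ (1-t)x+ty=z\}.
\]
We define the \emph{core} $C_t(K_0,K_1)$ as the set of points $z$ with the following property:
\begin{equation}\label{core}
\text{for every }(a,b)\in K_0\times K_1,\text{ there is }(x,y)\in\Sigma(z)\text{ with }(x-a)\cdot(y-b)\ge0.
\end{equation}
This condition involves only the two bodies.

\begin{prop}\label{p1}
For all $\mu_0\in\D(K_0)$ and $\mu_1\in\D(K_1)$, the support of $\mu_t$ contains $C_t(K_0,K_1)$. Conversely, if $z\notin C_t(K_0,K_1)$, there are two isotropic normal distributions, truncated to $K_0$ and $K_1$, for which $z\notin\supp\mu_t$.
\end{prop}

The core is therefore the intersection of all possible supports. The proof, in Appendix \ref{aA}, adapts the extension argument for monotone sets of Minty \cite{Minty} and Debrunner and Flor \cite{DebF}.

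\section{New characterization of the admissible domains}\label{s3}

From now on, $K_0=K_1=K$.

\subsection{From the support to the importance weights}

A density with full support may still vanish on a set of positive measure, or be so small that the weights $f_0/f_t$ and $f_1/f_t$ are useless. The next result excludes the first possibility on every convex body. It excludes the second on polytopes, for smooth densities.

\begin{prop}\label{p2}
Let $\mu_0,\mu_1\in\D(K)$ and assume that $\supp\mu_t=K$.
\begin{itemize}
\item[(a)] The density $f_t$ is positive almost everywhere on $K$.
\item[(b)] If $K$ is a polytope and $\mu_0,\mu_1\in\D^\infty(K)$, then in the interior of $K$,
\[
\Lambda^{-1}I\le D^2u\le\Lambda I
\qquad\text{and}\qquad
\Lambda^{-d}\min f_0\le f_t\le\Lambda^d\max f_0.
\]
The constant $\Lambda$ depends only on $K$ and on a bound for the $C^2(K)$ norms of $\log f_0$ and $\log f_1$.
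\end{itemize}
\end{prop}

Both parts are proved in Appendix \ref{aB}. Part (a) follows the covering method of De Philippis, Figalli and Savin \cite{DF,DFS}. In part (b), the difficulty is that no second derivative bound is known beforehand near the faces of codimension two. We show that these faces have zero capacity for the linearized Monge--Amp\`ere operator, because this operator has bounded coefficients in the coordinates of the barycenter. We combine this with a Jacobi inequality for $\log\Delta u$, which removes the need for any growth condition near these faces. Such inequalities have been used for interior estimates, for instance by Yuan \cite{Yuan}.

\subsection{Classification of the domains}

We call $K$ \emph{non-obtuse} if it is a polytope whose outward unit facet normals satisfy
\[
\nu_i\cdot\nu_j\le0\qquad\text{for all }i\ne j.
\]
As checked in Appendix \ref{aC}, this is equivalent to all dihedral angles being at most $\pi/2$. By a theorem of Coxeter \cite{Coxeter}, these polytopes are the orthogonal products of non-obtuse simplices. In the plane, they are the rectangles and the triangles without obtuse angle.

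\begin{prop}\label{p3}
For a convex body $K\subset\R^d$, the following are equivalent:
\begin{itemize}
\item[(i)] $K$ is non-obtuse;
\item[(ii)] for all $\mu_0,\mu_1\in\D(K)$, the measures $\mu_0$, $\mu_1$ and $\mu_t$ are mutually absolutely continuous;
\item[(iii)] for all $\mu_0,\mu_1\in\D^\infty(K)$, the weights $f_0/f_t$ and $f_1/f_t$ are essentially bounded on $K$;
\item[(iv)] for all $\mu_0,\mu_1\in\D^\infty(K)$, $\supp\mu_t=K$.
\end{itemize}
If they fail, then for every $\varepsilon>0$ there are $\mu_0,\mu_1\in\D^\infty(K)$ with $\mu_0(\supp\mu_t)<\varepsilon$.
\end{prop}

The same angle condition decides the regularity of the map itself.

\begin{prop}\label{p4}
Let $K\subset\R^d$ be a convex polytope with nonempty interior. The optimal map is Lipschitz on $K$ for every pair $\mu_0,\mu_1\in\D^\infty(K)$ if and only if $K$ is non-obtuse.
\end{prop}

These two statements are proved in Appendices \ref{aC} and \ref{aD}.

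\section{Application to single-loop GSA2}\label{s4}

\subsection{Analytical examples}

\textbf{Linear constraints.} Boxes are non-obtuse. So are the ordered domain $\{0\le x_1\le\dots\le x_d\le1\}$, the domain of proportions $\{x\ge0,\ \sum_kx_k\le1\}$ and their products. For $d=3$, the domain of proportions has the dihedral angle $\arccos(1/\sqrt3)$, so it does not tile space by reflections. In contrast, $\{x\in[0,1]^2:x_1+x_2\le3/2\}$ has obtuse angles. The answer may also depend on the units: the triangle with vertices $(\pm1,0)$ and $(0,h)$, $h>0$, is non-obtuse exactly when $h\ge1$.

\medskip
\textbf{The ball.} Let $K$ be the unit ball, with $d\ge2$. Its core is the concentric closed ball of radius
\[
r_t=\sqrt{(1-t)^2+t^2},
\]
as computed at the end of Appendix \ref{aA}. For two experts of equal weight, the region which is sure to be covered is thus a fraction $2^{-d/2}$ of the volume.

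\begin{remark}
Positivity of the densities up to the boundary is needed in (iii), even for $d=1$. Take the uniform distribution on $[0,1]$ and a triangular one with an interior mode. The quantile function $\bar q$ of the barycenter is the average of theirs. Near $0$, $\bar q(s)$ is of order $s^{1/2}$ and $\bar q'(s)$ is of order $s^{-1/2}$, so $f_t(x)$ is of order $x$. Hence $\int1/f_t=\infty$, and the weight of the uniform distribution has infinite variance. The same computation applies to the three distributions of \cite[Section 4.1]{MML}. The large likelihood ratios reported there for the Wasserstein barycenter are thus not square integrable.
\end{remark}

\subsection{Weighted HSIC estimators}

Let $Y=\mathcal M(X)$ for a measurable simulator $\mathcal M:K\to\R$. Let $\phi$ and $\psi$ be the feature maps of two Gaussian kernels of fixed widths. Draw $X^{(1)},\dots,X^{(n)}$ independently from $\mu_t$. For $i\in\{0,1\}$ and an input index $k$, put
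\[
w_j=(f_i/f_t)(X^{(j)}),\qquad \phi_j=\phi(X_k^{(j)}),\qquad \psi_j=\psi(\mathcal M(X^{(j)})).
\]
The estimator of \cite{MML} for the index $\HSIC_{\mu_i}(X_k,Y)$ can be written
\[
\widetilde{\HSIC}=\Big\|\frac1n\sum_jw_j\,\phi_j\otimes\psi_j-\Big(\frac1n\sum_jw_j\phi_j\Big)\otimes\Big(\frac1n\sum_jw_j\psi_j\Big)\Big\|^2 .
\]
This formula does not require independent inputs.

\begin{prop}\label{p5}
If $K$ is non-obtuse, then $\widetilde{\HSIC}\to\HSIC_{\mu_i}(X_k,Y)$ almost surely for all $\mu_0,\mu_1\in\D(K)$ and all $\mathcal M$. For $\mu_0,\mu_1\in\D^\infty(K)$, the mean squared error is $\mathcal O(1/n)$ uniformly in $\mathcal M$.

On any other convex body, there are $\mu_0,\mu_1\in\D^\infty(K)$ for which no estimator of $\HSIC_{\mu_i}(X_k,Y)$ based on this sample is consistent for all smooth simulators.
\end{prop}

The proof is in Appendix \ref{aE}.

\section{Conclusion and Prospect}

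For two candidate distributions, the inner products of the facet normals decide whether the Wasserstein barycenter can always be used for sampling. On a non-obtuse polytope it can, and the weights are bounded for smooth positive densities. On any other convex body, only the core \eqref{core} is sure to be covered. The mixture, whose weights never exceed $1/\min(t,1-t)$, is then the safer choice.

Our positive results use the monotonicity of a single transport map, and we do not claim them for three or more candidates. We have not tracked the dependence of $\Lambda$ on the dimension. It would also be useful to know whether H\"older densities suffice in Proposition \ref{p2}(b).

\begin{thebibliography}{99}\small
\bibitem{AC} M. Agueh and G. Carlier. Barycenters in the Wasserstein space. \emph{SIAM J. Math. Anal.} 43, 2011.
\bibitem{Brenier} Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. \emph{Comm. Pure Appl. Math.} 44, 1991.
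\bibitem{C90} L. Caffarelli. Interior $W^{2,p}$ estimates for solutions of the Monge--Amp\`ere equation. \emph{Ann. of Math.} 131, 1990.
\bibitem{C92a} L. Caffarelli. The regularity of mappings with a convex potential. \emph{J. Amer. Math. Soc.} 5, 1992.
\bibitem{C92b} L. Caffarelli. Boundary regularity of maps with convex potentials. \emph{Comm. Pure Appl. Math.} 45, 1992.
\bibitem{C96} L. Caffarelli. Boundary regularity of maps with convex potentials II. \emph{Ann. of Math.} 144, 1996.
\bibitem{CEK} G. Carlier, K. Eichinger and A. Kroshnin. Entropic-Wasserstein barycenters: PDE characterization, regularity and CLT. arXiv:2012.10701.
\bibitem{CLW} S. Chen, J. Liu and X.-J. Wang. Global regularity for the Monge--Amp\`ere equation with natural boundary condition. \emph{Ann. of Math.} 194, 2021.
\bibitem{CFT} T. Collins, B. Firester and F. Tong. Optimal regularity of optimal transport and degenerations of convex cones. arXiv:2609.37847.
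\bibitem{CT} T. Collins and F. Tong. Boundary regularity of optimal transport maps on convex domains. arXiv:2507.05395.
\bibitem{Coxeter} H. S. M. Coxeter. Discrete groups generated by reflections. \emph{Ann. of Math.} 35, 1934.
\bibitem{DG} L. Danzer and B. Gr\"unbaum. \"Uber zwei Probleme bez\"uglich konvexer K\"orper von P. Erd\H{o}s und von V. L. Klee. \emph{Math. Z.} 79, 1962.
\bibitem{DebF} H. Debrunner and P. Flor. Ein Erweiterungssatz f\"ur monotone Mengen. \emph{Arch. Math.} 15, 1964.
\bibitem{DF} G. De Philippis and A. Figalli. $W^{2,1}$ regularity for solutions of the Monge--Amp\`ere equation. \emph{Invent. Math.} 192, 2013.
\bibitem{DFS} G. De Philippis, A. Figalli and O. Savin. A note on interior $W^{2,1+\varepsilon}$ estimates for the Monge--Amp\`ere equation. \emph{Math. Ann.} 357, 2013. arXiv:1202.5566.
\bibitem{Gretton} A. Gretton, O. Bousquet, A. Smola and B. Sch\"olkopf. Measuring statistical dependence with Hilbert--Schmidt norms. \emph{Algorithmic Learning Theory}, 2005.
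\bibitem{Jhaveri} Y. Jhaveri. On the (in)stability of the identity map in optimal transportation. arXiv:1710.03708.
\bibitem{McCann} R. McCann. A convexity principle for interacting gases. \emph{Adv. Math.} 128, 1997.
\bibitem{MML} A. Meynaoui, A. Marrel and B. Laurent. Second-level global sensitivity analysis of numerical simulators with application to an accident scenario in a sodium-cooled fast reactor. arXiv:1902.07030.
\bibitem{Minty} G. Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.} 29, 1962.
\bibitem{SW} F. Santambrogio and X.-J. Wang. Convexity of the support of the displacement interpolation: counterexamples. \emph{Appl. Math. Lett.} 58, 2016.
\bibitem{SY} O. Savin and H. Yu. Regularity of optimal transport between planar convex domains. \emph{Duke Math. J.} 169, 2020.
\bibitem{Urbas} J. Urbas. On the second boundary value problem for equations of Monge--Amp\`ere type. \emph{J. Reine Angew. Math.} 487, 1997.
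\bibitem{Villani} C. Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
\bibitem{Yuan} Y. Yuan. A monotonicity approach to Pogorelov's Hessian estimates for Monge--Amp\`ere equation. \emph{Math. Eng.} 5, 2023.
\end{thebibliography}

\appendix

\section{Proof of Proposition \ref{p1}}\label{aA}

\begin{lemma}\label{l1}
Let $\mu_i\in\D(K_i)$ for $i=0,1$.
\begin{itemize}
\item[(a)] $(T(x)-T(x'))\cdot(x-x')>0$ for all distinct $x,x'\in K_0$.
\item[(b)] If $(x,y)\in K_0\times K_1$ and $(x-a)\cdot(y-T(a))\ge0$ for all $a\in K_0$, then $y=T(x)$.
\item[(c)] If $\nu$ is an outward unit normal to $K_0$ at $x$, then $T(x)+s\nu\notin K_1$ for all $s>0$.
\end{itemize}
\end{lemma}

\emph{Proof.} (a) Put $p=T(x)-T(x')$ and suppose that $p\cdot(x-x')=0$. The two convexity inequalities between $x$ and $x'$ are then equalities. Hence $u(w)\ge u(x)+T(x')\cdot(w-x)$ for all $w\in K_0$. Differentiating at $x$ towards $w$ gives $p\cdot(w-x)\ge0$. By symmetry, $p\cdot(w-x')\le0$. These two quantities are equal, so they vanish for all $w\in K_0$. Thus $p=0$, and $x=x'$ by (R2).

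(b) Let $x'=T^{-1}(y)$ and $a=(x+x')/2$. The hypothesis reads $(x'-a)\cdot(T(x')-T(a))\le0$. By (a), $x'=a$, so $x'=x$.

(c) If $T(x)+s\nu=T(x')$ with $x'\in K_0$, then (a) gives $\nu\cdot(x'-x)>0$, which is impossible. \hfill$\square$

\medskip
\textbf{The core is covered.} Let $z\in C_t(K_0,K_1)$. The set $\Sigma(z)$ is nonempty, compact and convex. For $a\in K_0$, the function $\varphi_a(x,y)=(x-a)\cdot(y-T(a))$ is concave on $\Sigma(z)$, because $y=(z-(1-t)x)/t$ there.

Take $a_1,\dots,a_m\in K_0$ and a probability vector $\alpha$. Put $\bar a=\sum_i\alpha_ia_i\in K_0$ and $\bar b=\sum_i\alpha_iT(a_i)\in K_1$. Then
\[
\sum_i\alpha_i\varphi_{a_i}(x,y)=(x-\bar a)\cdot(y-\bar b)+\frac12\sum_{i,j}\alpha_i\alpha_j(a_i-a_j)\cdot(T(a_i)-T(a_j)).
\]
The double sum is nonnegative. By \eqref{core}, the maximum of the left side over $\Sigma(z)$ is therefore nonnegative, for every $\alpha$. The minimax theorem gives a point of $\Sigma(z)$ at which all the $\varphi_{a_i}$ are nonnegative. By compactness, some $(x,y)\in\Sigma(z)$ satisfies $\varphi_a(x,y)\ge0$ for all $a\in K_0$. Lemma \ref{l1}(b) gives $y=T(x)$, so $z=T_t(x)\in\supp\mu_t$.

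\medskip
\textbf{Other points can be missed.} Let $z\notin C_t(K_0,K_1)$. There is a pair $(a,b)$ with $(x-a)\cdot(y-b)<0$ on the compact, possibly empty, set $\Sigma(z)$. This remains true for all $(a',b')$ in a relatively open neighborhood $U_0\times U_1$ of $(a,b)$. Take truncated normal distributions centered at $a$ and $b$, with variance so small that $\mu_i(U_i)>1/2$. Then some $a'\in U_0$ has $T(a')\in U_1$. By monotonicity of $T$, no pair $(x,T(x))$ lies in $\Sigma(z)$. Hence $z\notin T_t(K_0)$. \hfill$\square$

\medskip
\textbf{The core of the unit ball.} If $|x|=1$, then $|T(x)|=1$, and $x\cdot T(x)\ge0$ by Lemma \ref{l1}(c). So $|T_s(x)|\ge r_s>0$ for all $s\in[0,1]$. By homotopy, $T_t$ has degree one at the origin, hence at every $z$ with $|z|<r_t$. Every support therefore contains the closed ball of radius $r_t$. By Proposition \ref{p1}, so does the core.

Let $|z|>r_t$. Choose orthonormal $a,b$ such that $(1-t)a+tb=r_tz/|z|$. For $(x,y)\in\Sigma(z)$, put $\xi=(1-t)(x-a)$ and $\eta=t(y-b)$. The vector $\xi+\eta$ lies in the span of $a$ and $b$, with two positive coordinates. Moreover $\xi\cdot a\le0$ and $\eta\cdot b\le0$. One of these inequalities is strict, since $(x,y)\ne(a,b)$. It follows that $\eta\cdot a>0$ and $\xi\cdot b>0$, while the components of $\xi$ and $\eta$ orthogonal to $a,b$ are opposite. Thus $\xi\cdot\eta<0$, and \eqref{core} fails.

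\section{Proof of Proposition \ref{p2}}\label{aB}

By hypothesis, $T_t$ is a continuous bijection of $K$. It is thus a homeomorphism, and it preserves $\partial K$ and $\Int K$. Since $T$ is a homeomorphism pushing $\mu_0$ to $\mu_1$,
\begin{equation}\label{MA}
|T(E)|=\int_E\frac{f_0}{f_1\circ T}\qquad\text{for all Borel sets }E\subset K.
\end{equation}
Together with Lemma \ref{l1}(a), this says that $u$ is a strictly convex Alexandrov solution of a Monge--Amp\`ere equation whose right side lies between two positive constants.

\subsection{Proof of (a)}

Let $S_h(x)=\{x':u(x')<u(x)+T(x)\cdot(x'-x)+h\}$. We use two standard properties of these sections, see \cite[Section 2 and proof of Lemma 3.1]{DFS}. The constants $C$ and $\delta\in(0,1)$ depend only on $d$ and the bounds on the densities.
\begin{itemize}
\item If $S_{2h}(x)\Subset\Int K$, then $|S_{\delta h}(x)|\ge h^{d/2}/C$. Moreover, there is a symmetric matrix $P>0$ with $\det P=1$ such that $P(S_h(x)-x)$ and $P^{-1}(T(S_h(x))-T(x))$ lie in the centered ball of radius $C\sqrt h$.
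\item If such a section is attached to each point of a compact set, finitely many of them, $S_{h_j}(x_j)$, cover the set while the $S_{\delta h_j}(x_j)$ are disjoint.
\end{itemize}
Let $D^2u$ be the Alexandrov Hessian and $J=\det(I+D^2u)$. The function $J$ is integrable on $K$, being the absolutely continuous part of the finite Monge--Amp\`ere measure of $u+|x|^2/2$.

Fix a section as above. In an eigenbasis of $P$, with eigenvalues $p_i$, the set $T_t(S_h(x))$ lies in a box with sides $C\sqrt h(p_i+1/p_i)$. Hence
\[
|T_t(S_h(x))|\le Ch^{d/2}\det(I+P^2).
\]
Subtract from $u$ its tangent plane at $x$, divide by $h$, and use the variable $h^{-1/2}P(x'-x)$. This gives a convex function with bounded gradient on a bounded convex set, so its Laplacian has mass at most $C$. The mean of $\Tr(P^{-1}D^2u\,P^{-1})$ over $S_{\delta h}(x)$ is therefore at most $C$. On half of this section, the matrix $P^{-1}D^2u\,P^{-1}$ is bounded. Its determinant is bounded below, so $D^2u\ge cP^2$ there. We obtain
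\[
|T_t(S_h(x))|\le C\int_{S_{\delta h}(x)}J.
\]

Let $E\subset\Int K$ be compact with $\mu_t(E)=0$. Then $N=T_t^{-1}(E)$ is a compact null subset of $\Int K$. Given an open set $U$ with $N\subset U\subset K$, strict convexity lets us attach to each $x\in N$ a section with $S_{2h}(x)\Subset U$. The covering property gives $|E|\le C\int_UJ$. Letting $|U|\to0$ yields $|E|=0$. By inner regularity, $f_t>0$ almost everywhere. \hfill$\square$

\subsection{Proof of (b)}

For a polytope $K$, let $\E$ be the union of its faces of dimension at most $d-2$. The connected components of $\partial K\setminus\E$ are the relative interiors of the facets, which we call open facets.

\begin{lemma}\label{l2}
Let $K$ be a polytope and $\mu_0,\mu_1\in\D(K)$. Then $\supp\mu_t=K$ if and only if $T(F)\subset F$ for every facet $F$.
\end{lemma}

\emph{Proof.} Suppose that $T_t(K)=K$, and let $x$ lie in the relative interior of $F$. Then $T_t(x)$ lies in some facet, which must contain both $x$ and $T(x)$. This facet is $F$, and $T(F)\subset F$ follows by continuity. Conversely, if $T$ preserves the facets, then $T_s(\partial K)\subset\partial K$ for $0\le s\le t$. So $T_t$ has degree one at every interior point, and it is onto. \hfill$\square$

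\medskip
Put $V=\log f_0$, $W=\log f_1$ and
\[
A=D^2u,\qquad (u^{ij})=A^{-1},\qquad \sigma=\Tr A,\qquad \tau=\Tr A+\Tr A^{-1}.
\]
Subscripts on $u,V,W,\sigma$ denote derivatives. The constants $c,C>0$ now depend only on $K$ and the $C^2$ norms of $V$ and $W$. In $\Int K$,
\begin{equation}\label{eq}
\log\det A=V-W(T).
\end{equation}
In particular $c\le\det A\le C$ and $\sigma\ge c$. It suffices to prove that $\sigma\le C$. The bounds on $A$ then follow, and those on $f_t$ come from $f_t(T_t)=f_0/\det((1-t)I+tA)$.

\medskip
\textbf{Step 1: the open facets.} Let $x_0$ lie in the relative interior of a facet $F$. Choose coordinates in which $F\subset\{x_d=0\}$ and $K\subset\{x_d\ge0\}$. By Lemma \ref{l2}, $u_d=0$ on $F$. The even reflection of $u$ is thus $C^1$ near $x_0$, and strictly convex by Lemma \ref{l1}(a). Its gradient preserves each half-space. By \eqref{MA} and (R2), it is an Alexandrov solution with a positive H\"older right side, so it is $C^{2,\alpha}$ by (R3). Near $x_0$, \eqref{eq} is then a uniformly elliptic equation with smooth data and a Neumann condition on a flat boundary. Schauder theory shows that $u$ is smooth up to $F$. Hence $u\in C^\infty(K\setminus\E)$. We use this fact only qualitatively.

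Let $\nu$ be the outward normal of $F$. Since $u_\nu$ is constant on $F$, all its tangential derivatives vanish. So $A\nu=\kappa\nu$ with $0<\kappa\le\sigma$, and $\partial_\nu\sigma=u_{\nu\nu\nu}$. The normal derivative of \eqref{eq} reduces to $u_{\nu\nu\nu}/\kappa=V_\nu-\kappa W_\nu(T)$. Therefore, on every open facet,
\begin{equation}\label{bd}
A\nu=\kappa\nu,\qquad (x-T)\cdot\nu=0,\qquad \partial_\nu\log\sigma\le C(1+\kappa).
\end{equation}

\textbf{Step 2: the linearized operator.} Define
\[
L\varphi=\sum_{i,j}u^{ij}\partial_{ij}\varphi+\nabla W(T)\cdot\nabla\varphi,\qquad
\Gamma(\varphi,\chi)=\nabla\varphi\cdot A^{-1}\nabla\chi,\qquad \Gamma(\varphi)=\Gamma(\varphi,\varphi).
\]
The matrix $f_0A^{-1}$ equals $f_1(T)$ times the cofactor matrix of $A$, which is divergence free. It follows that
\begin{equation}\label{div}
f_0\,L\varphi=\operatorname{div}(f_0A^{-1}\nabla\varphi).
\end{equation}
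We have $Lx_k=W_k(T)$, and differentiating \eqref{eq} gives $Lu_k=V_k$. Both are bounded. Hence, with errors bounded by $C$,
\begin{equation}\label{quad}
L|x|^2=2\Tr A^{-1}+\mathcal O(1),\qquad L|T|^2=2\Tr A+\mathcal O(1),\qquad L|x-T|^2=2\tau+\mathcal O(1).
\end{equation}

\textbf{Step 3: a Jacobi inequality.} We claim that
\begin{equation}\label{jac}
L\log\sigma\ge\frac1d\,\Gamma(\log\sigma)-C\sigma .
\end{equation}
At a given point, rotate the coordinates so that $A$ is diagonal with entries $\lambda_i$. The Laplacian of \eqref{eq} gives
\[
L\sigma=Q+\Delta V-\Tr\big(D^2W(T)A^2\big)\ge Q-C\sigma^2,\qquad Q=\sum_{a,b,k}\frac{u_{abk}^2}{\lambda_a\lambda_b}.
\]
Fix $i$ and put $p_j=u_{jji}/\lambda_j$. Then $\sigma_i=\sum_j\lambda_jp_j$. By \eqref{eq}, the sum $e_i=\sum_jp_j$ equals $V_i-\lambda_iW_i(T)$, so $|e_i|\le C\sigma$. Let
\[
G_i=\sum_j\lambda_jp_j^2,\qquad H_i=\sum_{j\ne i}(\lambda_i+\lambda_j)p_j^2 .
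\]
Consider the terms of $Q$ indexed by $(i,i,i)$ and by $(i,j,j)$, $(j,i,j)$, $(j,j,i)$ for $j\ne i$. Their sum is $(G_i+H_i)/\lambda_i$, and different values of $i$ use different terms. The Cauchy--Schwarz inequality gives
\[
\sigma_i^2\le\sigma G_i\qquad\text{and}\qquad p_i^2\le d\Big(e_i^2+\sum_{j\ne i}p_j^2\Big).
\]
The second inequality implies $G_i\le dH_i+d\lambda_ie_i^2$. Consequently,
\[
Q\ge\sum_i\Big[\Big(1+\frac1d\Big)\frac{G_i}{\lambda_i}-e_i^2\Big]\ge\Big(1+\frac1d\Big)\frac{\Gamma(\sigma)}{\sigma}-C\sigma^2 .
\]
Since $L\log\sigma=L\sigma/\sigma-\Gamma(\sigma)/\sigma^2$, this proves \eqref{jac}.

\medskip
\textbf{Step 4: an auxiliary function.} Place the origin in $\Int K$ and set
\[
Z=\log\sigma+\Psi,\qquad \Psi=M|x-T|^2-N(|x|^2+|T|^2).
\]
On an open facet, $x\cdot\nu=T\cdot\nu\ge c$. By \eqref{bd},
\[
\partial_\nu|x-T|^2=0,\qquad\partial_\nu(|x|^2+|T|^2)\ge2c(1+\kappa).
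\]
We fix $N$ large enough that $\partial_\nu Z\le0$ on all open facets. By \eqref{quad} and \eqref{jac}, we can then fix $M$ large enough that
\[
LZ\ge\frac1d\,\Gamma(\log\sigma)+2\tau-C .
\]
The gradient of $\Psi$ has the form $a+Ab$ with $a$ and $b$ bounded. So $\Gamma(\Psi)\le C\tau$ and $\Gamma(Z)\le2\Gamma(\log\sigma)+C\tau$. For a small constant $\gamma>0$, we get $LZ\ge\gamma\Gamma(Z)+\tau-C$. As $|\Psi|\le C$ and $\tau\ge\sigma$, there is a constant $Z_0\le C$ such that
\begin{equation}\label{sub}
LZ\ge\gamma\,\Gamma(Z)+1\qquad\text{on }\{Z>Z_0\}.
\end{equation}

\textbf{Step 5: the set $\E$ has zero capacity.} If $d=1$, then $\E$ is empty and we take $\eta_r=1$ below. Otherwise, for $0<r<1/2$, let $\zeta_r$ be the function
\[
\frac{\log(\dist(\cdot,\E)/r^2)}{\log(1/r)}
\]
truncated to $[0,1]$. The $\rho$-neighborhood of $\E$ in $K$ has volume at most $C\rho^2$. Hence $\int_K|\nabla\zeta_r|^2\le C/\log(1/r)$.

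Put $\eta_r=\zeta_r\circ T_{1/2}$. Every proper face is an intersection of facets, so $T_{1/2}(\E)\subset\E$ by Lemma \ref{l2}. Thus $\eta_r$ vanishes near $\E$. Also $\eta_r\to1$ in $\Int K$ as $r\to0$. The chain rule gives
\[
\Gamma(\eta_r)=\tfrac14\,\nabla\zeta_r(T_{1/2})\cdot(A+2I+A^{-1})\nabla\zeta_r(T_{1/2}).
\]
Now $\lambda_i\le\det(I+A)$, and $\lambda_i^{-1}=(\det A)^{-1}\prod_{j\ne i}\lambda_j\le C\det(I+A)$. The map $T_{1/2}$ is injective with Jacobian $2^{-d}\det(I+A)$. Changing variables, we find
\begin{equation}\label{cap}
\int_K\Gamma(\eta_r)f_0\le C\int_K|\nabla\zeta_r(T_{1/2})|^2\det(I+A)\le C\int_K|\nabla\zeta_r|^2\xrightarrow[r\to0]{}0 .
\end{equation}

\textbf{Step 6: conclusion.} Let $\beta=\min((Z-Z_0)_+,1)$, so that $\Gamma(\beta,Z)\ge0$. The function $\eta_r^2\beta$ is Lipschitz with compact support in $K\setminus\E$, where $u$ is smooth. Multiply \eqref{sub} by $\eta_r^2\beta f_0$ and integrate by parts using \eqref{div}. The boundary integrand is $\eta_r^2\beta f_0\kappa^{-1}\partial_\nu Z\le0$. Therefore
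\[
\int_K\eta_r^2\beta\,(\gamma\Gamma(Z)+1)f_0
\le-2\int_K\eta_r\beta\,\Gamma(\eta_r,Z)f_0
\le\gamma\int_K\eta_r^2\beta\,\Gamma(Z)f_0+\frac1\gamma\int_K\Gamma(\eta_r)f_0 .
\]
The terms containing $\Gamma(Z)$ are finite and cancel. Letting $r\to0$ and using \eqref{cap}, we obtain $\int_K\beta f_0=0$. Hence $Z\le Z_0$, and $\sigma\le C$. \hfill$\square$

\section{Proof of Proposition \ref{p3}}\label{aC}

\textbf{(i) implies (ii) and (iii).} Let $\mu_0,\mu_1\in\D(K)$. The set $\E$ is closed and nowhere dense in $\partial K$, and $T$ is a homeomorphism of $\partial K$. So the points outside $\E\cup T^{-1}(\E)$ are dense in each facet $F_i$. For such a point $x\in F_i$, the image $T(x)$ lies in the relative interior of a facet $F_j$. If $j\ne i$, then $\nu_i\cdot\nu_j\le0$, so $T(x)+s\nu_i\in K$ for small $s>0$. This contradicts Lemma \ref{l1}(c). By continuity, $T(F_i)\subset F_i$. Lemma \ref{l2} gives $\supp\mu_t=K$, and Proposition \ref{p2} gives (ii) and (iii).

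\medskip
Each of (ii) and (iii) implies (iv).

\medskip
\textbf{(iv) implies (i).} We may assume $d\ge2$. By Proposition \ref{p1}, every $z\in K$ satisfies \eqref{core}. If $z$ is an extreme point, then $\Sigma(z)=\{(z,z)\}$, so
\[
(a-z)\cdot(b-z)\ge0\qquad\text{for all }a,b\in K.
\]
We use the slab argument of Danzer and Gr\"unbaum \cite{DG}. If $z\ne z'$ are extreme points, this inequality places $K$ between the two hyperplanes through $z$ and $z'$ orthogonal to $z-z'$. So $|z-z'|$ is at least twice the inradius of $K$. There are thus finitely many extreme points, and $K$ is a polytope.

Suppose that two facets meet at an obtuse angle along a $(d-2)$-face $R$. Take $z$ in the relative interior of $R$. Choose $a$ and $b$, one in each facet, with $a-z$ and $b-z$ nonzero and orthogonal to $R$. Then $(a-z)\cdot(b-z)<0$. If $(x,y)\in\Sigma(z)$, then $x,y\in R$ and $z\in[x,y]$. Hence
\[
(x-a)\cdot(y-b)=(x-z)\cdot(y-z)+(a-z)\cdot(b-z)<0,
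\]
which contradicts \eqref{core}. So $\nu_i\cdot\nu_k\le0$ whenever $F_i$ and $F_k$ are adjacent.

Finally, let $j\ne i$ be arbitrary and take $x\in F_j\setminus F_i$. Let $x+s\nu_i$, with $s>0$, be the projection of $x$ on the hyperplane of $F_i$. This point satisfies the constraints of all facets adjacent to $F_i$. These constraints define $F_i$ within its hyperplane, so $x+s\nu_i\in K$. Since $x\in F_j$, this forces $\nu_i\cdot\nu_j\le0$.

\medskip
\textbf{The missed mass.} If (iv) fails, take a smooth pair with $T_t(K)\ne K$. Let $\chi\ge0$ be a nonzero smooth function with compact support in $\Int K\setminus T_t(K)$. For $N>0$, consider the probability measures proportional to
\[
(1+N\chi)\,\mu_0\qquad\text{and}\qquad(1+N\chi\circ T^{-1})\,\mu_1 .
\]
They belong to $\D^\infty(K)$ by (R2). By (R1) their optimal map is still $T$, so their barycenter has support $T_t(K)$. The first measure gives this set a mass which tends to $0$ as $N\to\infty$. \hfill$\square$

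\section{Proof of Proposition \ref{p4}}\label{aD}

Sufficiency follows from Propositions \ref{p3} and \ref{p2}(b). For necessity, let $d\ge2$ and assume that all the maps are Lipschitz.

\medskip
\textbf{A Lipschitz map sends $\partial K\setminus\E$ into itself.} Suppose that $x_0$ lies in the relative interior of a facet $F$ and that $y_0=T(x_0)\in\E$. The image of this relative interior is open in $\partial K$. After moving $x_0$, we may thus assume that $y_0$ lies in the relative interior of a $(d-2)$-face.

Write $T^{-1}=\nabla v$. Since $T$ is Lipschitz, \eqref{eq} shows that $(v^{ij})=(D^2v)^{-1}$ is bounded and uniformly elliptic. Let $h(y)$ be the distance from $T^{-1}(y)$ to the hyperplane of $F$. This is an affine function of $\nabla v(y)$. Differentiating $\log\det D^2v=W-V(\nabla v)$ shows that $\sum v^{ij}h_{ij}$ is bounded. Near $y_0$, the function $h$ vanishes on $\partial K$ and
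\begin{equation}\label{low}
h(y)=\dist(T^{-1}(y),\partial K)\ge c\,\dist(y,\partial K).
\end{equation}

Use coordinates $y-y_0=(r\cos\theta,r\sin\theta,y'')$ in which $K$ is locally $\{|\theta|\le\theta_0\}$, with $\theta_0<\pi/2$. Choose $\omega>1$ with $\omega\theta_0<\pi/2$, and put
\[
b=r^{1+\varepsilon}\cos(\omega\theta)+|y''|^2 .
\]
The planar Hessian of $r\cos(\omega\theta)$ has eigenvalues $0$ and $(1-\omega^2)\cos(\omega\theta)/r\le-c/r$. By uniform ellipticity and homogeneity, for small $\varepsilon>0$ we have
\[
\sum v^{ij}b_{ij}\le-c\,r^{\varepsilon-1}+C .
\]
This is at most $-1$ in $\Int K\cap B$, for a small ball $B$ centered at $y_0$. Moreover $b\ge0$ on $K\cap\overline B$ and $b>0$ on $K\cap\partial B$. The maximum principle gives $h\le Cb$ on $K\cap B$. On the ray $\theta=0$, $y''=0$, this contradicts \eqref{low} as $r\to0$.

\medskip
\textbf{Deformation to the identity.} Fix $\mu_0,\mu_1\in\D^\infty(K)$. For $s\in[0,1]$, let $T^s$ be the optimal map from $\mu_0$ to $(1-s)\mu_0+s\mu_1$. We check that $s\mapsto T^s(x)$ is continuous for each $x\in K$. Let $s_j\to s$ and $T^{s_j}(x)\to y$. By (R1) the optimal couplings converge weakly, so each point of the graph of $T^s$ is a limit of points of the graphs of $T^{s_j}$. Hence $(x-a)\cdot(y-T^s(a))\ge0$ for all $a\in K$, and $y=T^s(x)$ by Lemma \ref{l1}(b).

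If $x$ lies in an open facet, this path starts at $x$ and stays in $\partial K\setminus\E$. It therefore stays in the same open facet. So $T=T^1$ preserves the facets, and $\supp\mu_t=K$ by Lemma \ref{l2}. The pair was arbitrary, so $K$ is non-obtuse by Proposition \ref{p3}. \hfill$\square$

\section{Proof of Proposition \ref{p5}}\label{aE}

Let $K$ be non-obtuse. The features have norm one. By Proposition \ref{p3}(ii), the three averages in $\widetilde{\HSIC}$ are means of independent integrable vectors. Their expectations are those of $\phi(X_k)\otimes\psi(Y)$, $\phi(X_k)$ and $\psi(Y)$ under $\mu_i$. The strong law of large numbers in a separable Hilbert space gives the almost sure convergence.

For smooth densities, the weights are at most some constant $B$ by Proposition \ref{p3}(iii). Each average then has norm at most $B$ and mean squared error at most $B/n$. The map $(a,b,c)\mapsto\|a-b\otimes c\|^2$ is Lipschitz on bounded sets, which gives the rate.

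If $K$ is not non-obtuse, take a smooth pair with $\supp\mu_t\ne K$. Let $\mathcal M\ge0$ be a nonzero smooth function supported in a small ball of $\Int K\setminus\supp\mu_t$. Almost surely, $\mathcal M$ produces the same sample as the zero simulator, whose indices vanish. Under $\mu_i$, the event $\{\mathcal M(X)>0\}$ has positive probability and confines $X_k$ to an interval of probability less than one. So $X_k$ and $\mathcal M(X)$ are dependent, and their HSIC is positive \cite{Gretton}. No estimator can be consistent for both simulators. \hfill$\square$

\end{document}
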